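\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The exact scope of the recession cone criterion\\ in d.c.\ optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
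\maketitle

\begin{abstract}
For a polyhedral convex function $g$ and a convex function $h$, vom Dahl and Löhne characterized the existence of a global minimizer of $g-h$ in terms of domains and recession cones. We determine all convex functions $g$ for which their criterion is valid for every convex $h$. The epigraph of $g$ has to be uniformly approximable, in the vertical direction, by sums of a polytope and its recession cone, and linear perturbations of $g$ have to attain their finite infima on every face of the domain. Neither function needs to be closed. The class contains functions whose epigraph is not the sum of a compact set and a cone. For a closed $g$ outside the class, no criterion based on the domain and the recession cone of $h$ can be correct. We also determine the exact range of validity of the criterion for upper semicontinuous $h$, and that of the dual criterion.
\end{abstract}

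\section{Introduction}

Asymptotic data do not, in general, decide whether a difference of two convex functions attains its infimum. They do if the first function is polyhedral, and this is the basis of existence tests and solution methods in polyhedral d.c.\ programming \cite{DL}. For d.c.\ programming in general we refer to \cite{HT}.

Given convex functions $g,h\colon\R^n\to\R\cup\{\infty\}$, consider the problem
\begin{equation}\label{P}\tag{DC}
\min_{x\in\dom g}\,[g(x)-h(x)].
\end{equation}
By an {\em optimal solution} we mean a minimizer with finite objective value. The main theorem of vom Dahl and Löhne \cite[Theorem 1]{DL} states that, for polyhedral $g$, an optimal solution exists if and only if
\begin{enumerate}[(i)]
\item $\dom g\neq\emptyset$,
\item $\dom g\subseteq\dom h$,
\item $0^+\epi g\subseteq 0^+(\epi h\cap(\dom g\times\R))$.
\end{enumerate}
They point out that these conditions are necessary for every $g$, but not always sufficient. Sufficiency persists if $\epi g$ is the sum of a compact set and $0^+\epi g$, provided that $h$ is upper semicontinuous \cite[Remark 3]{DL}. For polyhedral $h$ they obtain a dual criterion \cite[Theorem 11]{DL}.

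In each of these three results we replace the structural hypothesis by one that is necessary and sufficient. The main result, Theorem \ref{main}, describes all $g$ for which (i)--(iii) characterize solvability for every convex $h$. Theorems \ref{open} and \ref{dual} do the same for the other two results. The class of functions $h$ in Theorem \ref{dual} is strictly larger than the one obtained by applying Theorem \ref{main} to the dual problem.

Attainment in concave minimization was related to the extreme points of the feasible set by Hirsch and Hoffman \cite{HH}, see also \cite[Section 32]{R}. Gale, Klee and Rockafellar \cite{GKR} characterized polytopes and boundedly polyhedral sets by properties of the convex functions on them. The special case of Theorem \ref{main} in which $\dom g$ is bounded is essentially due to them. Sums of a compact convex set and a closed convex cone are known as Motzkin decomposable sets \cite{GGMT,GMT}. Dörfler and Löhne \cite{DoL} characterized the limits of such sets in the Hausdorff distance by continuity of the support function. Our condition (U) is a stronger relative of their notion, and our condition (C) is modeled on their characterization. Huong, Huyen and Yen \cite{HHY} treat generalized polyhedral d.c.\ problems in locally convex spaces, with results on optimality conditions, solution sets and algorithms. We are not aware of an earlier converse to the existence theorems of \cite{DL}.

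The arguments for \cite[Theorem 1 and Remark 3]{DL} find a minimizer in a compact set that does not depend on $h$. For the functions treated here such a set need not exist (Example \ref{exA}). We use compactness of a space of minorants of $h$ instead. Its elements are affine functions that may take the value $-\infty$. Generalized affine functions of this kind, and the compactness and first countability of spaces formed by them, are known from the work of Geyer \cite{Gey} and of Dud\'{\i}k, Schapire and Telgarsky \cite{DST}; see \cite{Wag} for their use as subgradients. Proposition \ref{seq} is a variant of the countability property, for which we give a direct proof.

Section 2 contains the three existence theorems. In Section 3 we show that the approximation condition of Theorem \ref{main} is exactly what is needed to solve \eqref{P} approximately by finite enumeration. Section 4 is devoted to examples.

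Our notation follows \cite{R}. The {\em recession cone} of a non-empty convex set $C$ is the convex cone $0^+C=\{d\mid C+d\subseteq C\}$. The set $C$ counts as a face of itself. We write $g^*$ for the conjugate of $g$ and put $e=(0,1)\in\R^n\times\R$. Three standard facts are used repeatedly.
\begin{enumerate}[(R1)]
\item Every point of a convex set $C$ lies in the relative interior of a face of $C$. A face other than $C$ does not meet $\ri C$ and has smaller dimension \cite[Theorem 18.2, Corollary 18.1.3]{R}.
\item Let $E\subseteq\R^{n+1}$ be non-empty, closed and convex, with $e\in0^+E$, and contained in the epigraph of some affine function. If $(x,r)\notin E$, there is an affine function $a$ with $E\subseteq\epi a$ and $a(x)>r$ \cite[Theorem 12.1]{R}.
\item The recession cone of a non-empty closed convex set is closed, and it contains the direction of every half-line in the set \cite[Theorems 8.2 and 8.3]{R}.
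\end{enumerate}

\section{Existence of global optimal solutions}

We first fix $g$ and let $h$ range over all convex functions, then over those which are finite near $\dom g$. Finally we fix $h$ and let $g$ vary. From now on $g$ is proper, that is, (i) holds. We put
\[
D=\dom g,\qquad K=0^+\epi g,\qquad P_V=\conv\{(v,g(v))\mid v\in V\}+K\subseteq\epi g ,
\]
where $V$ always denotes a non-empty finite subset of $D$.

\subsection{The case of $h$ being an arbitrary convex function}

Polyhedrality will be replaced by two properties of $g$.
\begin{itemize}
\item[(U)] For every $\eps>0$ there is a finite set $V\subseteq D$ with $\epi g+\eps e\subseteq P_V$.
\item[(F)] For every non-empty face $F$ of $D$ and every $y\in\R^n$, the infimum of $g(x)-y^Tx$ over $x\in F$ is attained if it is finite.
\end{itemize}

\begin{theorem}\label{main}
For a proper convex function $g$ the following statements are equivalent:
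\begin{enumerate}[(a)]
\item For every convex function $h$, problem \eqref{P} has an optimal solution if and only if (ii) and (iii) hold.
\item The function $g$ satisfies {\rm(U)} and {\rm(F)}.
\end{enumerate}
If $g$ is closed, they are also equivalent to:
\begin{enumerate}
\item[(c)] There is some $\eta>0$ such that \eqref{P} has an optimal solution for every closed convex function $h$ with $g-\eta\le h\le g$.
\end{enumerate}
\end{theorem}

The proof needs some terminology and four propositions. For $\varphi\colon D\to[-\infty,\infty]$ let
\[
m(\varphi)=\inf_{x\in D}[g(x)-\varphi(x)],\qquad m_V(\varphi)=\min_{v\in V}[g(v)-\varphi(v)].
\]
Functions on $\R^n$ are restricted to $D$ where necessary, and real-valued functions on $D$ are extended by $\infty$. A convex function $\varphi\colon D\to[-\infty,\infty)$ is called {\em admissible} if
\[
\varphi(x+d)\le\varphi(x)+s\qquad\text{for all }x\in D,\ (d,s)\in K.
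\]
Here $x+d\in D$ holds automatically. Thus (ii) and (iii) together say that $h$ is admissible. The function $g$ is admissible, and so is every supremum of admissible functions that does not take the value $\infty$ on $D$. Moreover:
\begin{itemize}
\item[(A)] If $\varphi$ is convex and $\varphi\le\psi$ for a real-valued admissible $\psi$, then $\varphi$ is admissible. In particular, every convex $\varphi$ with $m(\varphi)>-\infty$ is admissible.
\end{itemize}
Indeed, for $t>1$ we have
\[
\varphi(x+d)\le(1-\tfrac1t)\varphi(x)+\tfrac1t\varphi(x+td)\le(1-\tfrac1t)\varphi(x)+\tfrac1t\psi(x)+s,
\]
and we let $t\to\infty$. Statement (A) contains the necessity of (ii) and (iii) shown in \cite{DL}.

Let $\G$ be the set of all functions $b\colon D\to[-\infty,\infty)$ such that
\begin{equation}\label{ga}
b(\lambda x+(1-\lambda)z)=\lambda b(x)+(1-\lambda)b(z)\qquad\text{for all }x,z\in D,\ 0<\lambda<1.
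\end{equation}
For $b\in\G$, the set $F_b=\{x\in D\mid b(x)>-\infty\}$ is a face of $D$, possibly empty, on which $b$ coincides with an affine function. Conversely, if $F$ is a face of $D$ and $a$ is affine, then the function $a_F$, equal to $a$ on $F$ and to $-\infty$ on $D\setminus F$, belongs to $\G$. A proper convex function has subgradients on the relative interior of its domain \cite[Theorem 23.4]{R}. Applying this on a face, we obtain:
\begin{itemize}
\item[(S)] If $\varphi\colon D\to\R$ is convex, $F$ is a face of $D$ and $x\in\ri F$, then there is some $b\in\G$ with $F_b=F$, $b\le\varphi$ and $b(x)=\varphi(x)$.
\end{itemize}

The first proposition translates the inclusion in (U) into a statement about admissible functions.

\begin{proposition}\label{test}
Let $V\subseteq D$ be finite and let $0<\delta<\eps$.
\begin{enumerate}[(1)]
\item If $\epi g+\eps e\subseteq P_V$, then $m_V(\varphi)\le m(\varphi)+\eps$ for every admissible $\varphi$.
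\item Otherwise there is an admissible $b\in\G$ with $b\le g$ on $V$ and $m(b)<-\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For $x\in D$ write $(x,g(x)+\eps)=\sum_v\lambda_v(v,g(v))+(d,s)$, where $(d,s)\in K$ and the sum is a convex combination with positive weights over a subset of $V$. Then $\varphi(x)\le\sum_v\lambda_v\varphi(v)+s$. Hence
\[
g(x)+\eps-\varphi(x)\ge\sum_v\lambda_v[g(v)-\varphi(v)]\ge m_V(\varphi).
\]

(2) Since $e\in K$, there is some $x\in D$ with $z=(x,g(x)+\eps)\notin P_V$. Let $F$ be the face of $D$ with $x\in\ri F$. If $V\cap F=\emptyset$, apply (S) to $g+\eps$ at $x$. The resulting $b$ is admissible by (A), equals $-\infty$ on $V$, and satisfies $m(b)=-\eps$.

Now let $V\cap F\ne\emptyset$. Put $C=\epi g\cap(F\times\R)$ and $M=P_V\cap(F\times\R)$. The set $M$ is non-empty and convex. We have $z\in\ri(C+\delta e)$, because $\ri C$ consists of the points $(u,r)$ with $u\in\ri F$ and $r>g(u)$. If $C+\delta e\subseteq\cl M$, then both of these sets have the affine hull $\aff F\times\R$. This gives $z\in\ri\cl M=\ri M\subseteq P_V$, which is false. So there is some $(x',r')\in C$ with $(x',r'+\delta)\notin\cl M$. By (R2) we find an affine function $a$ with
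\[
M\subseteq\epi a,\qquad a(x')>r'+\delta\ge g(x')+\delta.
\]
The function $b=a_F$ satisfies $b\le g$ on $V$ and $m(b)<-\delta$.

To see that $b$ is admissible, let $u\in D$ and $(d,s)\in K$. We may assume $u+d\in F$, since otherwise $b(u+d)=-\infty$. As $F$ is a face and $u+td\in D$ for all $t\ge0$, this whole half-line lies in $F$. Take $v\in V\cap F$. The midpoint of $v+td$ and $u$ is also the midpoint of $v$ and $u+td$, so $v+td\in F$. Hence $(v,g(v))+t(d,s)\in M\subseteq\epi a$ for all $t\ge0$. Letting $t\to\infty$ shows that the slope $y$ of $a$ satisfies $y^Td\le s$. Thus $b(u+d)\le b(u)+s$.
\end{proof}

Under (U), the function $h$ can be replaced by a single element of $\G$ without changing the optimal value.

\begin{proposition}\label{minorant}
Let $g$ satisfy {\rm(U)} and let $h$ be a convex function satisfying (ii) and (iii). Then $m(h)$ is finite, and there is some $b\in\G$ with $b\le h$ on $D$ and $m(b)=m(h)$.
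\end{proposition}

\begin{proof}
Finiteness follows from Proposition \ref{test}\,(1). Let $(x_k)$ be a minimizing sequence. By (R1) and (S) there are $b_k\in\G$ with $b_k\le h$ and $b_k(x_k)=h(x_k)$. They are admissible by (A). From $m(h)\le m(b_k)\le g(x_k)-h(x_k)$ we get $m(b_k)\to m(h)$.

By Tychonoff's theorem, $(b_k)$ has a cluster point $b$ in $\prod_{x\in D}[-\infty,h(x)]$. Equation \eqref{ga} is preserved by limits in this space. So $b\in\G$, $b\le h$ and $m(b)\ge m(h)$. Given $\eps>0$, choose $V$ as in (U). Proposition \ref{test}\,(1) gives $m_V(b_k)\le m(b_k)+\eps$ for all $k$. Since $V$ is finite, $m_V$ is continuous with respect to pointwise convergence. Therefore $m(b)\le m_V(b)\le m(h)+\eps$.
\end{proof}

If (U) fails, Proposition \ref{test} provides one function for each finite subset of $D$. To construct an unsolvable problem we need a single sequence that works at all points of $D$, although $D$ may have uncountably many faces.

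\begin{proposition}\label{seq}
Let $p\colon D\to\R$ be convex and let $\G\supseteq\B_1\supseteq\B_2\supseteq\cdots$. Assume that for every $k$ and every finite $V\subseteq D$ there is some $b\in\B_k$ with $b\le p$ on $V$. Then there are $b_k\in\B_k$ such that, for every $x\in D$, the inequality $b_k(x)\le p(x)$ holds for all but finitely many $k$.
\end{proposition}

\begin{proof}
For $b\in\B_1$ let $H_b=\{(x,r)\in\epi p\mid b(x)\le r\}$. By \eqref{ga}, both $H_b$ and $\epi p\setminus H_b$ are convex. The sets $\B_k$ together with the sets $\{b\in\B_1\mid z\in H_b\}$, $z\in\epi p$, have the finite intersection property. Let $\mathcal U$ be an ultrafilter on $\B_1$ containing all of them. We prove the following claim by induction on $\dim S$:

\smallskip
{\em For every convex set $S\subseteq\epi p$ there are sets $U_1\supseteq U_2\supseteq\cdots$ in $\mathcal U$ such that every $z\in S$ belongs to $\bigcap_{b\in U_k}H_b$ for some $k$.}
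\smallskip

If $\{b\mid S\subseteq H_b\}\in\mathcal U$, we take this set for all $U_k$. This covers the cases where $S$ is empty or a point. Otherwise, the set $W$ of those $b$ for which both $S\cap H_b$ and $S\setminus H_b$ are non-empty belongs to $\mathcal U$. Fix a norm on the finite-dimensional space of affine functions on $\aff S$. Disjoint non-empty convex sets can be separated properly \cite[Theorem 11.3]{R}. So for $b\in W$ there is an affine function $\ell_b$ on $\aff S$ with
\[
\|\ell_b\|=1,\qquad \ell_b\le0\ \text{ on }S\cap H_b,\qquad\ell_b\ge0\ \text{ on }S\setminus H_b.
\]
Let $\ell$ be the limit of $\ell_b$ along $\mathcal U$. Then $\|\ell\|=1$. Moreover $\ell\le0$ on $S$, because $\{b\mid z\in H_b\}\in\mathcal U$ for every $z\in S$. The convex set $S'=\{z\in S\mid\ell(z)=0\}$ is empty or has smaller dimension than $S$. Let $U_k'$ be the sets given by the claim for $S'$, and put
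\[
U_k=U_k'\cap\{b\in W\mid\|\ell_b-\ell\|<1/k\}\in\mathcal U.
\]
These sets work for the points of $S'$. If $z\in S\setminus S'$, then $\ell(z)<0$. For large $k$ and all $b\in U_k$ we then have $\ell_b(z)<0$, and hence $z\in H_b$. This proves the claim.

Apply the claim to $S=\epi p$, choose $b_k\in U_k\cap\B_k$, and consider the points $z=(x,p(x))$.
\end{proof}

For closed $g$, ordinary affine functions suffice. The second assertion below is needed only in Section \ref{secdual}.

\begin{proposition}\label{closed}
Let $g$ be closed and violate {\rm(U)} or {\rm(F)}. Then there are affine functions $a_k\colon\R^n\to\R$ with
\begin{equation}\label{bad}
m(a_k)>0,\qquad m(a_k)\to0,\qquad\limsup_k a_k(x)<g(x)\ \text{ for all }x\in D.
\end{equation}
If $g$ violates {\rm(U)}, or violates {\rm(F)} on a face of dimension less than $n$, one can achieve in addition that
\begin{equation}\label{worse}
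m(a)>0\quad\text{for every affine function $a$ with $a\le\limsup_k a_k$ on $\R^n$.}
\end{equation}
\end{proposition}

\begin{proof}
Case 1: (U) fails for some $\eps>0$. Let $V\subseteq D$ be finite. The set $P_V$ is closed, so (R2) yields an affine function $a$ with $P_V\subseteq\epi a$ and $a(x)>g(x)+\eps$ for some $x\in D$. Its slope $y$ satisfies $y^Td\le s$ for all $(d,s)\in K$. Since $K$ is the epigraph of the support function of $\dom g^*$ \cite[Theorem 13.3]{R}, we have $y\in\cl\dom g^*$. A small change of the slope gives an affine function $a'$ with slope in $\dom g^*$ such that $a'\le g+\eps/2$ on $V$ and $a'(x)>g(x)+\eps$. Thus $-\infty<m(a')<-\eps$, and $a''=a'+m(a')$ satisfies $m(a'')=0$ and $a''\le g-\eps/2$ on $V$.

We apply Proposition \ref{seq} with $p=g-\eps/2$, where every $\B_k$ is the set of affine functions $a$ with $m(a)=0$, and subtract $1/k$ from the $k$-th function. This gives $m(a_k)=1/k$ and $\limsup_k a_k\le g-\eps/2$ on $D$. Both \eqref{bad} and \eqref{worse} follow.

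Case 2: (F) fails on a face $F$. Then there is some $b\in\G$ with $F_b=F$, $m(b)=0$ and $b<g$ on $D$. It is admissible by (A). The function $p=\max\{(g+b)/2,\,g-1\}$ is real-valued and convex on $D$, and $b\le p<g$. Let $\B_k$ be the set of affine functions $a\le g$ with $\inf_F(g-a)\le1/k$.

To verify the hypothesis of Proposition \ref{seq}, let $k$ and $V$ be given. Put $Q=\conv\{(v,p(v))\mid v\in V\}$ and $E=\cl\conv(\epi g\cup Q)$. As $\epi g$ is closed and $Q$ is compact, \cite[Theorem 9.8]{R} gives the first inclusion in
\[
E\subseteq\conv(\epi g\cup Q)+K\subseteq\{(x,r)\in D\times\R\mid b(x)\le r\}.
\]
The second one holds because $b\le p\le g$ and $b$ is admissible. Choose $x_0\in F$ with $b(x_0)>g(x_0)-1/k$. Then $(x_0,g(x_0)-1/k)\notin E$. We have $e\in0^+E$ by (R3), and $E$ lies above any sufficiently lowered affine minorant of $g$. So (R2) yields an affine function $a$ with $E\subseteq\epi a$ and $a(x_0)>g(x_0)-1/k$. Thus $a\in\B_k$ and $a\le p$ on $V$.

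Proposition \ref{seq} and subtraction of $1/k$ now give affine functions $a_k$ with
\begin{equation}\label{onF}
\frac1k\le m(a_k)\le\inf_F(g-a_k)\le\frac2k,\qquad\limsup_k a_k\le p\ \text{ on }D.
\end{equation}
This implies \eqref{bad}. If $\dim F<n$, there is a non-constant affine function $\ell$ with $\ell\le0$ on $D$ and $\ell=0$ on $F$. Indeed, for $\dim D<n$ take a hyperplane containing $D$. For $\dim D=n$ take a supporting hyperplane at a point of $\ri F$, which is a boundary point of $D$ by (R1). Fix $z\in\R^n$ with $\ell(z)<0$, and replace $a_k$ by $a_k+t_k\ell$, where $t_k\ge0$ is so large that the values at $z$ tend to $-\infty$. This preserves \eqref{onF}. Now $\limsup_k a_k$ has no affine minorant, so \eqref{worse} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (b). The conditions (ii) and (iii) are necessary by (A). If they hold, take $b$ from Proposition \ref{minorant}. Since $m(b)$ is finite, $F_b$ is non-empty, and (F) yields some $x\in F_b$ with $g(x)-b(x)=m(b)$. Then $g(x)-h(x)\le m(b)=m(h)$, so $x$ is an optimal solution. This proves (a).

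Assume (a). To prove (F), let $F$ be a face of $D$ and let $a$ be affine with $\inf_F(g-a)=0$. The convex function $h=\max\{a_F,g-1\}$ on $D$ satisfies $m(h)=0$, so it is admissible. An optimal solution $x$ satisfies $h(x)=g(x)$, which means $x\in F$ and $a(x)=g(x)$.

Still assuming (a), suppose that (U) fails for some $\eps>0$. For every finite $V\subseteq D$, Proposition \ref{test}\,(2) gives an admissible $b\in\G$ with $b\le g$ on $V$ and $m(b)<-\eps/2$. Statement (a), applied to the admissible function $\max\{b,g\}$, shows that $m(b)$ is finite. So $b'=b+m(b)\in\G$ satisfies $m(b')=0$ and $b'\le g-\eps/2$ on $V$. By Proposition \ref{seq} there are $b_k\in\G$ with $m(b_k)=0$ and $\limsup_k b_k\le g-\eps/2$ on $D$. The function
\[
h=\max\Big\{g-1,\ \sup_k\big(b_k-\tfrac1k\big)\Big\}
\]
is real-valued and convex on $D$. It satisfies $m(h)=0$ and $h(x)<g(x)$ for all $x\in D$. Hence $h$ is admissible and \eqref{P} has no optimal solution, contrary to (a). This proves (b).

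Finally, let $g$ be closed. By (A), (a) implies (c). If (b) fails, take $a_k$ as in \eqref{bad}. For any $\eta>0$, the function $h=\max\{g-\eta,\sup_k a_k\}$ on $\R^n$ is closed and convex, and $g-\eta\le h\le g$. We have $m(h)=0$ and $h<g$ on $D$. So (c) fails.
\end{proof}

\begin{remark}
If $\epi g$ is the sum of a polytope and a convex cone containing $0$, then $\epi g=P_V$ for some $V$. So (U) holds. Applying Proposition \ref{test}\,(1) to the functions $a_F$ with $m(a_F)>-\infty$ and letting $\eps\to0$ gives (F). In particular, Theorem \ref{main} contains \cite[Theorem 1]{DL}.
\end{remark}

\begin{remark}\label{nocrit}
Let $g$ be closed and violate (U) or (F). By (R3), the functions $h$ in (c) have the same domain as $g$, and their epigraphs have the recession cone $K$. For one of them \eqref{P} is unsolvable, whereas it is solvable for $h=g$. Hence for such $g$ there is no existence criterion at all which uses $h$ only through $\dom h$ and $0^+\epi h$.
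\end{remark}

\subsection{The case of $h$ being finite near the domain of $g$}

If $h$ is finite on a neighborhood of $D$, the proper faces of $D$ play no role, and (U) can be weakened. For an open convex set $\Omega\supseteq D$ consider the following properties of $g$.
\begin{itemize}
\item[(H$_\Omega$)] There is a compact set $Q\subseteq\Omega\times\R$ with $\epi g\subseteq Q+\cl K$.
\item[(C)] The conjugate $g^*$ is continuous relative to its domain.
\item[(L)] For every $y\in\dom g^*$, the function $x\mapsto g(x)-y^Tx$ attains its infimum.
\end{itemize}
Thus (L) is (F) for the single face $D$.

\begin{theorem}\label{open}
For a proper convex function $g$ and an open convex set $\Omega\supseteq\dom g$ the following statements are equivalent:
\begin{enumerate}[(a)]
\item For every convex function $h$ with $\Omega\subseteq\dom h$, problem \eqref{P} has an optimal solution if and only if (iii) holds.
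\item The function $g$ satisfies {\rm(H$_\Omega$)}, {\rm(C)} and {\rm(L)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Taking $h$ linear and using (A) gives (L). Suppose that (C) fails. As $g^*$ is lower semicontinuous, there are $\delta>0$ and $y_k\to y$ in $\dom g^*$ with $g^*(y_k)\ge g^*(y)+\delta$. The functions $a_k(x)=y_k^Tx-g^*(y_k)-1/k$ satisfy
\[
m(a_k)=1/k,\qquad\limsup_k a_k(x)\le y^Tx-g^*(y)-\delta\le g(x)-\delta\quad\text{for all }x\in\R^n.
\]
So $h=\sup_k a_k$ is finite on $\R^n$, $m(h)=0$, and $h<g$ on $D$. This contradicts (a).

Suppose that (H$_\Omega$) fails. Write $\Omega$ as an increasing union of non-empty compact convex sets $\Omega_k$. For each $k$ there is some $x_k\in D$ such that $(x_k,g(x_k))$ is not in the closed convex set $E_k=(\Omega_k\times\{-k\})+\cl K$. The slope $y$ of any affine minorant of $g$ satisfies $y^Td\le s$ on $\cl K$, so (R2) applies to $E_k$. It yields an affine function $c_k$ with $E_k\subseteq\epi c_k$ and $c_k(x_k)>g(x_k)$. In particular, $c_k$ is admissible and $c_k+k\le0$ on $\Omega_k$. Hence $h=\sup_k(c_k+k)$ is finite on $\Omega$ and admissible, while $g(x_k)-h(x_k)<-k$. This again contradicts (a).

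Assume (b). By (A) and (H$_\Omega$),
\begin{equation}\label{domstar}
\dom g^*=\{y\mid y^Td\le s\text{ for all }(d,s)\in K\},
\end{equation}
which is a closed set. Let $h$ be finite on $\Omega$ and satisfy (iii). The closure of $h$ agrees with $h$ on $\Omega$, so we may assume that $h$ is closed. Then $\cl K\subseteq0^+\epi h$ by (R3). Since $Q$ is compact and $h$ is continuous on $\Omega$, there are $\rho>0$ and $c\in\R$ with $h(q+u)-r\le c$ for all $(q,r)\in Q$ and $\|u\|\le\rho$, where the norm is Euclidean. Writing $(x,g(x))=(q,r)+(d,s)$ with $(q,r)\in Q$ and $(d,s)\in\cl K$, we obtain
\begin{equation}\label{tube}
h(x+u)-g(x)\le h(q+u)+s-(r+s)\le c\qquad\text{for all }x\in D,\ \|u\|\le\rho.
\end{equation}
So $m(h)$ is finite. Let $(x_k)$ be a minimizing sequence and $y_k\in\partial h(x_k)$. By \eqref{tube}, $\rho\|y_k\|\le c+g(x_k)-h(x_k)$. Passing to a subsequence, we may assume $y_k\to y$. The affine minorant $a_k(x)=y_k^Tx-h^*(y_k)$ of $h$ agrees with $h$ at $x_k$. Hence
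\[
m(h)\le m(a_k)=h^*(y_k)-g^*(y_k)\le g(x_k)-h(x_k).
\]
It follows that $y_k\in\dom g^*$, and therefore $y\in\dom g^*$. By (C) and the lower semicontinuity of $h^*$ we get $h^*(y)-g^*(y)\le m(h)$. By (L) there is some $x$ with $g(x)=y^Tx-g^*(y)$. Since $h(x)\ge y^Tx-h^*(y)$, we conclude that $g(x)-h(x)\le m(h)$.
\end{proof}

\begin{remark}
A convex function $h\colon\R^n\to\R\cup\{\infty\}$ is upper semicontinuous if and only if $\dom h$ is open. So (ii) and (iii) characterize solvability for all upper semicontinuous $h$ if and only if $g$ satisfies (C), (L), and (H$_\Omega$) for every open convex $\Omega\supseteq D$. This contains \cite[Remark 3]{DL}: if $\epi g=Q+K$ with $Q$ compact, then $Q\subseteq D\times\R$ and $g^*(y)=\max_{(x,r)\in Q}(y^Tx-r)$ on $\dom g^*$.
\end{remark}

In two cases the class of Theorem \ref{main} has a simpler description. For the first one, compare \cite{GKR}.

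\begin{corollary}\label{special}
Let $g$ be a proper convex function.
\begin{enumerate}[(1)]
\item If $D$ is bounded, then $g$ satisfies {\rm(U)} and {\rm(F)} if and only if $D$ is a polytope and $g$ is closed.
\item If $D=\R^n$, then $g$ satisfies {\rm(U)} and {\rm(F)} if and only if $\dom g^*$ is compact and {\rm(C)} and {\rm(L)} hold.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Here $K=\{se\mid s\ge0\}$. So (U) implies that $D=\conv V$ for some $V$, and that $g$ is a uniform limit on $D$ of polyhedral functions. Hence $g$ is closed. Conversely, a convex function which is finite on a polytope is upper semicontinuous relative to it \cite{GKR}. If $D$ is a polytope and $g$ is closed, $g-h$ therefore attains its infimum whenever (ii) holds, and Theorem \ref{main} applies.

(2) Condition (ii) now says that $h$ is finite. By Theorems \ref{main} and \ref{open}, (U) and (F) together are equivalent to (H$_{\R^n}$), (C) and (L). The cone $K$ is closed. If (H$_{\R^n}$) holds, the projection of $K$ to $\R^n$ is a convex cone within bounded distance of every point. So it is dense, and hence equal to $\R^n$. By \eqref{domstar}, $\dom g^*$ is compact. Conversely, let $\dom g^*$ be compact and let (C) hold. Then $g^*\le c$ on $\dom g^*$ for some $c$. So $g=g^{**}\ge\sigma-c$, where $\sigma$ is the support function of $\dom g^*$. As $\epi\sigma=K$, we get $\epi g\subseteq -ce+K$.
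\end{proof}

\subsection{The case of $h$ being fixed}\label{secdual}

Let $g$ and $h$ be proper, closed and convex. For $\mu\in\R$, the inequalities $h+\mu\le g$ and $g^*+\mu\le h^*$ are equivalent. Hence \eqref{P} has the same optimal value as the dual problem
\begin{equation}\label{Dual}\tag{DC*}
\min_{y\in\dom h^*}\,[h^*(y)-g^*(y)]
\end{equation}
of Toland \cite{Tol} and Singer \cite{Sin}. According to \cite[Theorem 11]{DL}, if $h$ is polyhedral and $g$ satisfies (L), then \eqref{P} has an optimal solution if and only if
\begin{itemize}
\item[(ii*)] $\dom h^*\subseteq\dom g^*$,
\item[(iii*)] $0^+\epi h^*\subseteq0^+\epi g^*$.
\end{itemize}
The further condition $\dom h^*\ne\emptyset$ stated there holds automatically for proper $h$. We determine all closed $h$ for which this result is true.

\begin{theorem}\label{dual}
For a proper closed convex function $h$ the following statements are equivalent:
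\begin{enumerate}[(a)]
\item For every proper closed convex function $g$ satisfying {\rm(L)}, problem \eqref{P} has an optimal solution if and only if (ii*) and (iii*) hold.
\item The function $h^*$ satisfies {\rm(U)}, and it satisfies {\rm(F)} on all faces of $\dom h^*$ of dimension less than $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $f=h^*$. In this proof $D$, $\G$, $m$ and admissibility refer to $f$ in place of $g$. Let $g$ be proper, closed and convex, and put $u=g^*$. By \cite[Theorem 23.5]{R}, $g$ satisfies (L) if and only if $u$ has a subgradient at every point of $\dom u$. By (R3), the conditions (ii*) and (iii*) together say that $u$ is admissible. The optimal value of \eqref{P} is $m(u)$. An affine function $a(y)=x^Ty-r$ satisfies $a\le u$ if and only if $r\ge g(x)$, and we have $m(a)=r-h(x)$. Therefore \eqref{P} has an optimal solution if and only if
\begin{equation}\label{transl}
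m(u)\text{ is finite and there is an affine function $a\le u$ on $\R^n$ with }m(a)\le m(u).
\end{equation}

Assume (b), and let $g$ satisfy (L). If \eqref{transl} holds, then $u$ is admissible by (A). Conversely, let $u$ be admissible. By Proposition \ref{minorant}, $m(u)$ is finite and there is some $b\in\G$ with $b\le u$ on $D$ and $m(b)=m(u)$.

Case 1: $\dim F_b<n$. By (b) there is some $y\in F_b$ with $f(y)-b(y)=m(u)$. Take an affine minorant $a$ of $u$ with $a(y)=u(y)$. Then $m(a)\le f(y)-u(y)\le m(u)$.

Case 2: $\dim F_b=n$. Then $F_b=D$, the function $b$ is affine on $D$, and $\emptyset\ne\inter D\subseteq\inter\dom u$. Fenchel's duality theorem \cite[Theorem 31.1]{R} provides an affine function between a proper convex function and a smaller proper concave function whenever the relative interiors of their domains meet. So there is an affine $a$ with $a\le u$ on $\R^n$ and $a\ge b$ on $D$. Then $m(a)\le m(b)=m(u)$.

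In both cases \eqref{transl} holds, which proves (a).

Now assume that (b) fails. Proposition \ref{closed}, applied to $f$, yields affine functions $a_k$ with the properties \eqref{bad} and \eqref{worse}. Both properties pass to subsequences. The function $\sup_k a_k$ need not have subgradients throughout its domain, so we first enlarge the sequence.

For each subsequence, the points at which it converges to a real number form an affine subspace $L$, possibly empty. We pass to a subsequence for which $\dim L$ is maximal, where $\dim\emptyset=-1$. Then $|a_k(y)|\to\infty$ for all $y\notin L$, since otherwise a further subsequence would enlarge $L$. If $L=\emptyset$, put $\alpha_j=a_j$.

If $L\ne\emptyset$, the restrictions $a_k|_L$ converge to some $\beta$ in the finite-dimensional space of affine functions on $L$. By \eqref{bad}, $\beta<f$ on $L$. As $f$ is closed, the relatively open sets $\{y\in L\mid c(y)>\beta(y)\}$, where $c$ is an affine minorant of $f$, cover $L$. Countably many of them suffice. We list the corresponding minorants in a sequence $(c_k)$ in which each of them occurs infinitely often. Choose $\lambda_k\in(0,1)$ with $\lambda_k\to0$ and $\lambda_kc_k\to0$ pointwise on $\R^n$. Keeping $(c_k)$ and $(\lambda_k)$ fixed, we thin out $(a_k)$ once more so that $(a_k-\beta)/\lambda_k\to0$ pointwise on $L$. Put
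\[
a_k'=(1-\lambda_k)a_k+\lambda_kc_k .
\]
Then $m(a_k')\ge(1-\lambda_k)m(a_k)>0$. On $L$ we have $a_k'\to\beta$ and
\[
\frac{a_k'-\beta}{\lambda_k}=(1-\lambda_k)\frac{a_k-\beta}{\lambda_k}+c_k-\beta .
\]
So for every $y\in L$ there is some $k$ with $a_k'(y)>\beta(y)$. Let $(\alpha_j)$ be the sequence $a_1,a_1',a_2,a_2',\dots$

In either case we have $m(\alpha_j)>0$, $\inf_j m(\alpha_j)=0$, and $\limsup_j\alpha_j=\limsup_k a_k$ on $\R^n$. The function $u=\sup_j\alpha_j\le f$ is proper, closed and convex, and $m(u)=0$. The supremum is attained at every $y\in\dom u$. Indeed, for $y\in L$ the sequence $(\alpha_j(y))$ converges and one of its terms exceeds the limit. For $y\in\dom u\setminus L$ it tends to $-\infty$. Hence $u$ has a subgradient at every point of its domain. Thus $g=u^*$ satisfies (L), and (ii*) and (iii*) hold by (A).

It remains to show that \eqref{transl} fails. Suppose that $a\le u$ is affine with $m(a)\le0$. Then $m(a)=0$. By \eqref{worse} there are $y_0\in\R^n$, $\gamma>0$ and $N\ge1$ such that $\alpha_j(y_0)\le a(y_0)-\gamma$ for all $j>N$. Put $\mu=\min_{j\le N}m(\alpha_j)>0$. For $y\in D$ and $\lambda\in(0,1)$, let $\theta=f(y)-a(y)$ and $z=(1-\lambda)y+\lambda y_0$. Then
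\[
\alpha_j(z)-a(z)\le
\begin{cases}
(1-\lambda)\theta-(1-\lambda)\mu+\lambda[\alpha_j(y_0)-a(y_0)]&\text{if }j\le N,\\
(1-\lambda)\theta-\lambda\gamma&\text{if }j>N.
\end{cases}
\]
Choose $\lambda$ so small that these $N+1$ bounds are negative for $\theta=0$. As $m(a)=0$, we can then choose $y$ with $\theta$ so small that they are still negative. This gives $u(z)<a(z)$, a contradiction. So (a) fails.
\end{proof}

\section{Solution procedure}

For polyhedral $g$, a solvable problem \eqref{P} can be solved by comparing finitely many points that do not depend on $h$. For general $g$, the worst error of such an enumeration has a geometric description. Let
\[
\eps(V)=\inf\{\eps>0\mid\epi g+\eps e\subseteq P_V\}\in[0,\infty].
\]

\begin{proposition}\label{error}
For every proper convex function $g$ and every finite $V\subseteq D$,
\[
\eps(V)=\sup\{m_V(h)-m(h)\mid h\text{ is convex and satisfies (ii) and (iii)}\}.
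\]
\end{proposition}

\begin{proof}
The supremum is non-negative, and it is at most $\eps(V)$ by Proposition \ref{test}\,(1). Let $0<\delta<\eps<\eps(V)$ and take $b$ from Proposition \ref{test}\,(2). The function $h=\max\{b,g\}$ is admissible, with $m_V(h)=0$ and $m(h)<-\delta$.
\end{proof}

So (U) holds if and only if every accuracy can be reached with a finite set that is independent of $h$. For $g$ satisfying (U) and (F) this leads to the following procedure.
\begin{enumerate}[(1)]
\item Test (ii) and (iii). By Theorem \ref{main}, this decides whether an optimal solution exists.
\item Choose $V$ with $\eps(V)\le\eps$ and minimize $g-h$ over $V$. The result is $\eps$-optimal.
\end{enumerate}
As $\eps\to0$, the points found in step (2) form a minimizing sequence. The proofs of Proposition \ref{minorant} and Theorem \ref{main} produce an exact solution from any such sequence, bounded or not. One takes a cluster point $b$ of supporting functions of $h$ and solves the convex problem of minimizing $g-b$ over the face $F_b$. This last step involves a limit and is not a finite algorithm.

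\section{Examples}

The first two examples have the domain $S=[0,\infty)\times[0,1]$, whose points we denote by $(x,t)$. We write $r_+=\max\{r,0\}$. In both examples $g$ is convex and continuous on $S$ and non-increasing in $x$, and $g(x,\cdot)$ converges uniformly to a finite function as $x\to\infty$.

Every such function satisfies (U). Indeed, choose $T$ with $g(T,t)\le g(x,t)+\eps/2$ for all $x\ge T$ and all $t$. Corollary \ref{special}\,(1), applied to the restriction of $g$ to $[0,T]\times[0,1]$, gives a set $V$ such that $(x,t,g(x,t)+\eps/2)\in P_V$ for $x\le T$. Since $(1,0,0)\in K$, it follows that $\epi g+\eps e\subseteq P_V$.

\begin{example}\label{exA}
Theorem \ref{main} applies to functions whose epigraph is not Motzkin decomposable. Let
\[
g(x,t)=8t^2+t^2(1-tx)_+^2\qquad\text{for }(x,t)\in S.
\]
This function is continuously differentiable, and it equals $8t^2$ where $tx\ge1$. Where $w=tx<1$, its Hessian is
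\[
\begin{pmatrix}2t^4&t^2(8w-6)\\ t^2(8w-6)&18-12w+12w^2\end{pmatrix}.
\]
The diagonal entries and the determinant $8t^4w(9-5w)$ are non-negative. A segment meets the curve $tx=1$ at most twice, so $g$ is convex. Hence (U) holds.

Condition (F) is clear on the compact faces of $S$. The other faces are $[0,\infty)\times I$, where $I$ is $\{0\}$, $\{1\}$ or $[0,1]$. On these, $g-y_1x-y_2t$ is unbounded below for $y_1>0$ and coercive for $y_1<0$. For $y_1=0$ the infimum is attained, because $\inf_x g(x,t)=8t^2$ is attained for every $t$. So (ii) and (iii) characterize solvability for every convex $h$.

For $h(x,t)=16\tau t$ with $0<\tau\le1$ we have
\[
g(x,t)-h(x,t)=8(t-\tau)^2-8\tau^2+t^2(1-tx)_+^2 .
\]
The optimal solutions are the points $(x,\tau)$ with $x\ge1/\tau$. No bounded set contains a solution for every $\tau$. Consequently $\epi g$ is not the sum of a compact set and $K$, and neither Theorem 1 nor Remark 3 of \cite{DL} applies to $g$.

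For this $g$, the range of $\partial g$, the subdifferential at $0$ of the recession function $g0^+$, the union of the normal cones of $S$, and the polar of $\dom g0^+$ all equal $\{y\mid y_1\le0\}$. Equality of the first two sets together with equality of the last two is stated in the preprint \cite{MP} as a characterization of Motzkin decomposable functions. By the present example these equalities are not sufficient.
\end{example}

\begin{example}\label{exB}
In Theorem \ref{main}, condition (F) cannot be weakened to (L). The convex function
\[
g(x,t)=\big(\exp(-x)-\sqrt t\,\big)_+-\sqrt t\qquad\text{for }(x,t)\in S
\]
satisfies (U). For (L), only $y_1=0$ needs to be checked, as before. The function $-\sqrt t-y_2t$ attains its minimum over $[0,1]$ at some $t>0$, and for this $t$ the first term of $g$ vanishes for large $x$. So (L) holds, but (F) fails on the face $t=0$. For $h(x,t)=-\sqrt t-t$ on $S$, the objective function $(\exp(-x)-\sqrt t)_++t$ is positive and has infimum $0$.

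Condition (U) cannot be omitted either. The indicator function of a closed disc satisfies (F), and it violates (U) by Corollary \ref{special}\,(1).
\end{example}

\begin{example}
Let $h(x)=\log\sum_{i=1}^N\exp(y_i^Tx+r_i)$. This function differs from $\max_i(y_i^Tx+r_i)$ by at most $\log N$, so $\dom h^*=\conv\{y_1,\dots,y_N\}$. By Corollary \ref{special}\,(1), $h$ satisfies (b) of Theorem \ref{dual}. Condition (iii*) holds trivially. Hence, for every proper closed convex $g$ with property (L), problem \eqref{P} has an optimal solution if and only if $y_1,\dots,y_N\in\dom g^*$.
\end{example}

\begin{example}
Let $n=1$, and let $h$ be the closed convex function with $h^*(y)=\exp(-y)$ on $\dom h^*=[0,\infty)$. Then $h^*$ satisfies (U), by the argument at the beginning of this section. It violates (F) only on the face $[0,\infty)$, which has dimension $n$. So $h$ satisfies (b) of Theorem \ref{dual}, although $h^*$ does not satisfy (b) of Theorem \ref{main}. If $g$ is the indicator function of $\{0\}$, then \eqref{P} has an optimal solution and \eqref{Dual} has none. Thus Theorem \ref{dual} cannot be proved by solving the dual problem, as is done in \cite{DL} for polyhedral $h$.
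\end{example}

\section{Summary}

The existence criterion of vom Dahl and Löhne is valid for all convex $h$ exactly when $g$ satisfies (U) and (F) (Theorem \ref{main}). For every other closed $g$, solvability is not determined by the domain and the recession cone of $h$ (Remark \ref{nocrit}). Theorems \ref{open} and \ref{dual} give the corresponding exact classes when $h$ is finite near $\dom g$ and for the dual criterion. Condition (U) alone characterizes the functions $g$ for which finite enumeration, independent of $h$, reaches every prescribed accuracy (Proposition \ref{error}).

\begin{thebibliography}{99}

\bibitem{DL} S.~vom Dahl and A.~Löhne. Solving polyhedral d.c.\ optimization problems via concave minimization. {\em J. Global Optim.}, 78:37--47, 2020. Statements are numbered as in arXiv:1905.11228.

\bibitem{DoL} D.~Dörfler and A.~Löhne. Convex sets approximable as the sum of a compact set and a cone. arXiv:2401.09026, 2024.

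\bibitem{DST} M.~Dud\'{\i}k, R.~E. Schapire, and M.~Telgarsky. Astral space: Convex analysis at infinity. arXiv:2205.03260.

\bibitem{GKR} D.~Gale, V.~Klee, and R.~T. Rockafellar. Convex functions on convex polytopes. {\em Proc. Amer. Math. Soc.}, 19:867--873, 1968.

\bibitem{Gey} C.~J. Geyer. {\em Likelihood and Exponential Families}. PhD thesis, University of Washington, 1990.

\bibitem{GGMT} M.~A. Goberna, E.~González, J.~E. Mart\'{\i}nez-Legaz, and M.~I. Todorov. Motzkin decomposition of closed convex sets. {\em J. Math. Anal. Appl.}, 364:209--221, 2010.

\bibitem{GMT} M.~A. Goberna, J.~E. Mart\'{\i}nez-Legaz, and M.~I. Todorov. On Motzkin decomposable sets and functions. {\em J. Math. Anal. Appl.}, 372:525--537, 2010.

\bibitem{HH} W.~M. Hirsch and A.~J. Hoffman. Extreme varieties, concave functions, and the fixed charge problem. {\em Comm. Pure Appl. Math.}, 14:355--369, 1961.

\bibitem{HT} R.~Horst and N.~V. Thoai. DC programming: overview. {\em J. Optim. Theory Appl.}, 103:1--43, 1999.

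\bibitem{HHY} V.~T. Huong, D.~T.~K. Huyen, and N.~D. Yen. Generalized polyhedral DC optimization problems. arXiv:2411.19272, 2024.

\bibitem{MP} J.~E. Mart\'{\i}nez-Legaz and C.~Pintea. Closed convex sets of Motzkin and generalized Minkowski types. arXiv:2301.09504, 2023.

\bibitem{R} R.~T. Rockafellar. {\em Convex Analysis}. Princeton University Press, Princeton, 1970.

\bibitem{Sin} I.~Singer. A Fenchel-Rockafellar type duality theorem for maximization. {\em Bull. Austral. Math. Soc.}, 20:193--198, 1979.

\bibitem{Tol} J.~F. Toland. Duality in nonconvex optimization. {\em J. Math. Anal. Appl.}, 66:399--415, 1978.

\bibitem{Wag} B.~Waggoner. Linear functions to the extended reals. arXiv:2102.09552, 2021.

\end{thebibliography}

\end{document}
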